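# Gaussian Quant Error Bounds via Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Quant (GQ), due to Xu et al. (2025), replaces the mean of a Gaussian posterior by the nearest of $K$ independent standard normal samples. Its main guarantee says that an error of one posterior standard deviation becomes doubly exponentially unlikely as $\log K$ grows past the bits-back coding rate. The known proof uses the integral mean value theorem and three cases, and its bound depends on a boundedness constant. In this note, we prove the theorem in two displayed lines by **reflecting** the target interval about the posterior mean. The proof has no cases and needs no boundedness assumption. The resulting bound is stronger than the original, and is the best possible in terms of the excess bitrate. We also prove the converse without cases and extend both bounds to multi-dimensional codebooks.

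## 1 Introduction

GQ (Xu et al., 2025) turns a Gaussian variational autoencoder (VAE) into a discrete tokenizer by nearest-neighbour search in a random codebook. Two theorems guide the choice of the codebook size. Suppose that the posterior $\mathcal N(\mu,\sigma^2)$ has bits-back coding rate $R$, that $|\mu\sigma|\le c_1$ and $|\mu|+|\sigma|\le c_2$, and that $\hat z$ is the selected codeword. Their main result, Theorem 3.1, and its converse, Theorem 3.2, state that

$$
\log K=R+t\ \Longrightarrow\ \Pr\{|\hat z-\mu|\ge\sigma\}\le\exp\Big(-e^{t}\sqrt{\tfrac2\pi}\,e^{-c_1-0.5}\Big),\tag{1}
$$

$$
\log K=R-t\ \Longrightarrow\ \Pr\{|\hat z-\mu|\ge\sigma\}\ge1-e^{-t}\sqrt{\tfrac2\pi}\,e^{0.5c_2^2-0.5}.\tag{2}
$$

Both depend on the Gaussian mass of the interval $(\mu-\sigma,\mu+\sigma)$. The original proofs estimate this mass through the extreme values of the density. They therefore treat separately the cases where the interval lies to the right of the origin, lies to its left, or contains it. The smallest value of the density carries a cross term $|\mu\sigma|$, which is the source of $c_1$.

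In this note, we add the densities at $\mu+s$ and $\mu-s$ before estimating them. The cross terms combine into $\cosh(\mu s)\ge1$ and can be discarded, wherever the interval lies. This symmetrization is classical in the study of Gaussian measures (see Section 4). What we add is the observation that it yields exactly the bits-back coding rate, with the optimal constant.

This note makes three contributions:

- (Sections 3.1–3.2) We give self-contained, case-free proofs of Eq. 1 and Eq. 2. The first proof also removes $c_1$ and $c_2$ from the main theorem.
- (Section 3.3) We show that the resulting upper bound is optimal, and that the converse does need $c_2$.
- (Section 3.4) We extend both bounds to every codebook dimension.

The proofs of Eq. 1 and Eq. 2 use only Section 2 and Appendix A.

## 2 Preliminaries

We fix one image and one latent coordinate, with posterior $\mathcal N(\mu,\sigma^2)$, where $\mu\in\mathbb R$ and $\sigma>0$. Logarithms are natural. We write

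$$
\phi(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}},\qquad \kappa=\sqrt{\tfrac2\pi}\,e^{-0.5}\approx0.484 .
$$

### 2.1 Bits-Back Coding Rate

The **bits-back coding rate** is the Kullback–Leibler (KL) divergence

$$
R=D_{KL}\big(\mathcal N(\mu,\sigma^2)\,\|\,\mathcal N(0,1)\big)=\tfrac12(\mu^2+\sigma^2-1)-\log\sigma .
$$

We use this formula in its exponentiated form:

$$
\kappa e^{-R}=\sqrt{\tfrac2\pi}\;\sigma\,e^{-(\mu^2+\sigma^2)/2}.\tag{3}
$$

### 2.2 Gaussian Quant

The codewords $w_1,\dots,w_K$ are independent $\mathcal N(0,1)$ variables, and $\hat z$ is a codeword nearest to $\mu$. All probabilities are over the codebook. The event $|\hat z-\mu|\ge\sigma$ occurs exactly when every codeword misses $(\mu-\sigma,\mu+\sigma)$. By independence,

$$
\Pr\{|\hat z-\mu|\ge\sigma\}=(1-p)^K,\qquad\text{where } p=\int_{\mu-\sigma}^{\mu+\sigma}\phi(x)\,dx.\tag{4}
$$

## 3 Reflection: Error Bounds without Case Analysis

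### 3.1 Pairing Points around the Posterior Mean

Expanding $(\mu\pm s)^2$ gives

$$
\phi(\mu+s)+\phi(\mu-s)=\sqrt{\tfrac2\pi}\;e^{-(\mu^2+s^2)/2}\cosh(\mu s).\tag{5}
$$

The integral of the left side over $0\le s\le\sigma$ is $p$. If we drop the $\cosh$ and replace $s^2$ by $\sigma^2$, the integral of the right side becomes the expression in Eq. 3. This is the only estimate of $p$ that the main theorem needs.

### 3.2 Codebook Size and Quantization Error

We first state the upper bound on the probability of a large error.

**Theorem 3.1.** *For every $\mu\in\mathbb R$, $\sigma>0$ and integer $K\ge1$, if $\log K=R+t$, then*

$$
\Pr\{|\hat z-\mu|\ge\sigma\}\le\exp(-\kappa e^{t}).
$$

The right side of Eq. 1 is $\exp(-\kappa e^{t-c_1})$, and $c_1\ge0$. Thus Theorem 3.1 implies Eq. 1, and reaches the same guarantee with $c_1$ fewer nats.

For the converse, it is enough to bound the density by its peak.

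**Theorem 3.2.** *For every $\mu\in\mathbb R$, $\sigma>0$ and integer $K\ge1$, if $\log K=R-t$, then*

$$
\Pr\{|\hat z-\mu|\ge\sigma\}\ge1-\kappa e^{-t}e^{(\mu^2+\sigma^2)/2}.
$$

This implies Eq. 2, because $\mu^2+\sigma^2\le(|\mu|+|\sigma|)^2\le c_2^2$.

Both theorems are proved in Appendix A. Table 1 compares these proofs with the original ones.

*Table 1. Ingredients of the proofs. Both approaches start from Eq. 4.*

| | Xu et al. (2025) | This note |
|---|---|---|
| Lower bound on $p$ | mean value theorem, three cases | $\cosh\ge1$ |
| Upper bound on $p$ | mean value theorem, three cases | $\phi\le\phi(0)$ |
| Main bound | $\exp(-\kappa e^{t-c_1})$ | $\exp(-\kappa e^{t})$ |
| Control of $c_1$ in terms of $R$ | separate Lambert $\mathcal W$ lemma | not needed |

### 3.3 Optimality of the Bounds

The shorter argument loses nothing in the worst case: no smaller function of $t$ can replace the bound in Theorem 3.1. The converse, on the other hand, cannot be freed of $c_2$.

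**Theorem 3.3.**

1. *For each $t\in\mathbb R$, the supremum of $\Pr\{|\hat z-\mu|\ge\sigma\}$ over all $(\mu,\sigma,K)$ with $\log K=R+t$ equals $\exp(-\kappa e^t)$.*
2. *For any constants $C>0$ and $a<1/2$, Eq. 2 becomes false if its right side is replaced by $1-Ce^{-t}e^{ac_2^2}$.*

### 3.4 Extension to Multi-dimensional Codebooks

Xu et al. also quantize $m$ coordinates jointly, although their theorems treat only $m=1$. In this setting $\mu\in\mathbb R^m$, $\sigma\in(0,\infty)^m$, and $R$ is the sum of the $m$ coordinate rates. The codewords are independent $\mathcal N(0,I_m)$ vectors, and $\hat z$ minimizes the Euclidean norm $\|(w_j-\mu)/\sigma\|$, with division taken coordinatewise.

The cross term again disappears by symmetry, now by averaging over a ball. Define

$$
\kappa_m=\frac{(m/(2e))^{m/2}}{\Gamma(m/2+1)}.
$$

**Theorem 3.4.** *If $\log K=R+t$, with $t$ of either sign, then*

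$$
1-\kappa_me^{t}e^{(\|\mu\|^2+\|\sigma\|^2)/2}\ \le\ \Pr\big\{\|(\hat z-\mu)/\sigma\|\ge\sqrt m\big\}\ \le\ \exp(-\kappa_me^{t}).
$$

Here $\kappa_1=\kappa$, and Stirling's formula gives $\kappa_m\sim1/\sqrt{\pi m}$. For any fixed failure probability, an excess of $\frac12\log m+O(1)$ nats per token therefore keeps the root-mean-square normalized error below one. Theorems 3.3 and 3.4 are proved in Appendix B.

## 4 Related Works

**Gaussian Quant.** The closest work is Xu et al. (2025), which introduced the method and proved Eq. 1 and Eq. 2. We know of no other proof of these statements. We keep their reduction in Eq. 4 and their two elementary bounds on $(1-p)^K$. The estimate $\phi\le\phi(0)$ also appears in the third case of their converse. For that theorem, our only observation is that this estimate covers the other two cases as well.

**Shifted Gaussian Measures.** For a standard Gaussian vector $W$ and a Borel set $A=-A$, a classical inequality gives

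$$
\Pr\{W-h\in A\}\ge e^{-\|h\|^2/2}\Pr\{W\in A\}.
$$

See van der Vaart & van Zanten (2008, Lemma 5.2) and the survey of Li & Shao (2001). Its standard proofs remove the linear term in the exponent, either by pairing opposite points or by Jensen's inequality. We borrow the first device for Theorem 3.1 and the second for Theorem 3.4. Both computations are written out, so the inequality itself is never invoked.

**Random Coding and Reverse Channel Coding.** Eq. 4 and its relaxation to $e^{-Kp}$ are standard in lossy source coding (Kostina & Verdú, 2012, Theorem 9 and the bounds following it). A sample size near $\exp(D_{KL})$ also governs importance sampling (Chatterjee & Diaconis, 2018) and minimal random coding (Havasi et al., 2019). Those two works estimate expectations under, or sample from, a general target distribution. GQ needs only one codeword near a Gaussian mean, which allows a direct calculation.

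## 5 Conclusion & Discussion

The main guarantee of GQ follows from $\cosh\ge1$ and $1-p\le e^{-p}$. This argument removes the case analysis and the boundedness assumptions, and it gives the exact worst-case error probability at each excess bitrate.

Like the original theorems, our results concern a fixed posterior and a random codebook. They do not assert that one codebook succeeds for all images simultaneously. Theorem 3.4 covers the unregularized nearest-neighbour rule, and does not cover the norm-regularized variant that Xu et al. use at low bitrates.

## Impact Statement

This note analyses an existing method and introduces no new model or data.

## Appendix A. Proof of Main Results

**Theorem 3.1.** *If $\log K=R+t$, then $\Pr\{|\hat z-\mu|\ge\sigma\}\le\exp(-\kappa e^t)$.*

*Proof.* Integrate Eq. 5 over $[0,\sigma]$. Using $\cosh\ge1$, $s\le\sigma$ and Eq. 3,

$$
p=\sqrt{\tfrac2\pi}\int_0^\sigma e^{-(\mu^2+s^2)/2}\cosh(\mu s)\,ds\ \ge\ \sqrt{\tfrac2\pi}\;\sigma\,e^{-(\mu^2+\sigma^2)/2}=\kappa e^{-R}.\tag{6}
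$$

Since $K=e^{R+t}$, Eq. 4 gives

$$
\Pr\{|\hat z-\mu|\ge\sigma\}=(1-p)^K\le e^{-Kp}\le\exp(-\kappa e^t).\qquad\blacksquare
$$

**Theorem 3.2.** *If $\log K=R-t$, then $\Pr\{|\hat z-\mu|\ge\sigma\}\ge1-\kappa e^{-t}e^{(\mu^2+\sigma^2)/2}$.*

*Proof.* Using $\phi\le\phi(0)$ and Eq. 3,

$$
p\le2\sigma\phi(0)=\sqrt{\tfrac2\pi}\;\sigma=\kappa e^{-R}e^{(\mu^2+\sigma^2)/2}.\tag{7}
$$

Since $K=e^{R-t}$, a union bound over the codewords gives

$$
\Pr\{|\hat z-\mu|<\sigma\}\le Kp\le\kappa e^{-t}e^{(\mu^2+\sigma^2)/2}.\qquad\blacksquare
$$

## Appendix B. Proof of Additional Results

**Theorem 3.3.** *(1) For each $t$, the supremum of the error probability subject to $\log K=R+t$ is $\exp(-\kappa e^t)$. (2) For $C>0$ and $a<1/2$, the right side of Eq. 2 cannot be replaced by $1-Ce^{-t}e^{ac_2^2}$.*

*Proof.* (1) Theorem 3.1 bounds the supremum from above. To approach it, take $\mu=0$. As $\sigma$ increases through $(0,1]$, the rate $R$ decreases continuously from $\infty$ to $0$. For each integer $K>e^t$, we can therefore choose $\sigma=\sigma_K\in(0,1)$ with $R=\log K-t$, and $\sigma_K\to0$ as $K\to\infty$. By Eq. 6 and Eq. 7,

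$$
\kappa e^t\le Kp\le\kappa e^te^{\sigma_K^2/2}.
$$

Hence $Kp\to\kappa e^t$, and $(1-p)^K\to\exp(-\kappa e^t)$.

(2) Take $K=1$, $\mu=0$ and $c_2=\sigma$, so that $t=R$ in Eq. 2. As $\sigma\to\infty$, the error probability $\Pr\{|w_1|\ge\sigma\}$ tends to $0$. The proposed lower bound equals $1-C\sigma e^{1/2}e^{(a-1/2)\sigma^2}$, which tends to $1$. $\blacksquare$

**Theorem 3.4.** *In dimension $m$, if $\log K=R+t$, then*

$$
1-\kappa_me^{t}e^{(\|\mu\|^2+\|\sigma\|^2)/2}\le\Pr\big\{\|(\hat z-\mu)/\sigma\|\ge\sqrt m\big\}\le\exp(-\kappa_me^{t}).
$$

*Proof.* The probability in question is $(1-p)^K$, where now $p=\Pr\{\|(w_1-\mu)/\sigma\|<\sqrt m\}$. Let $U$ be uniform on the centred ball of radius $\sqrt m$ in $\mathbb R^m$, whose volume is

$$
V=\frac{(\pi m)^{m/2}}{\Gamma(m/2+1)}=\kappa_m(2\pi e)^{m/2}.
$$

Put $S=\|\mu\|^2+\|\sigma\|^2$ and $Q=\sum_k(\mu_k+\sigma_kU_k)^2$. The formula for $R$ gives $\prod_k\sigma_k=e^{-R}e^{(S-m)/2}$. Changing variables by $x_k=\mu_k+\sigma_ku_k$, we obtain

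$$
p=\frac{V\prod_k\sigma_k}{(2\pi)^{m/2}}\;\mathbb E\,e^{-Q/2}=\kappa_me^{-R}\;\mathbb E\,e^{(S-Q)/2}.
$$

By symmetry, $\mathbb EU_k=0$ and $\mathbb EU_k^2=\mathbb E\|U\|^2/m\le1$, so $\mathbb EQ\le S$. Jensen's inequality then gives $\mathbb Ee^{(S-Q)/2}\ge1$. Since $Q\ge0$, we also have $\mathbb Ee^{(S-Q)/2}\le e^{S/2}$. Therefore

$$
\kappa_me^t\le Kp\le\kappa_me^te^{S/2},
$$

and both claims follow from $1-Kp\le(1-p)^K\le e^{-Kp}$. $\blacksquare$
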